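# Quadratic Programs with Intersecting Splits

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathrm{MIQ}_{n_1,n_2}$ be the closed convex hull of $\{(x,xx^T):x\in\mathbb Z^{n_1}\times\mathbb R^{n_2}\}$. Yang, Anstreicher and Burer showed that, for $n_1=1$, splits behave like non-intersecting hollows: it suffices to delete them one at a time, convexify, and intersect the results. We prove that in general the number of splits that must be deleted simultaneously is $\Theta(n_1^2)$, uniformly in $n_2$. The upper b ound follows by covering every open lattice-free ellipsoid with $O(n_1^2)$ splits. The lower bound comes from a valid inequality that is not implied by all inequalities derivable from $cn_1^2$ splits, for a small constant $c>0$. When all variables are nonnegative, even one integer variable requires a number of splits exponential in $n_2$. One split still suffices in that setting when $n_1=n_2=1$, which gives an explicit description of this hull.

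**Keywords** mixed-integer quadratic programming · split disjunction · lattice-free ellipsoid · convex hull

**Mathematics Subject Classification** 90C11 · 90C20 · 90C22 · 11H31 · 52C07

## 1 Introduction

Let
$$\mathcal C(\mathcal F):=\overline{\mathrm{conv}}\{(x,xx^T):x\in\mathcal F\}$$
for $\mathcal F\subseteq\mathbb R^n$. For $n=n_1+n_2$ with $n_1\ge1$, put $\mathrm{MIQ}_{n_1,n_2}:=\mathcal C(\mathbb Z^{n_1}\times\mathbb R^{n_2})$. By a *quadratic* we mean a polynomial of degree at most two. The linear inequalities valid for $\mathcal C(\mathcal F)$ are the linearizations of the quadratics that are nonnegative on $\mathcal F$.

Yang, Anstreicher and Burer [16] proved that ellipsoidal hollows with disjoint interiors, contained in a bounded quadratically constrained set $\mathcal F$, can be treated separately: each adds one linear inequality to $\mathcal C(\mathcal F)$. Viewing the strips $j-1<x_1<j$ as limits of such hollows led them to the formula [16, Theorem 3]
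$$\mathrm{MIQ}_{1,n_2}=\left\{(x,X):Y(x,X):=\begin{pmatrix}1&x^T\\x&X\end{pmatrix}\succeq0,\quad X_{11}-(2j-1)x_1+j(j-1)\ge0\ \ \forall j\in\mathbb Z\right\}.\tag{1}$$
With several integer variables, the strips intersect. This note determines how many of them must then be treated together.

A *split* is an open set $\{x:0<\ell(x)<1\}$, where $\ell$ is a nonconstant affine function of $x_1,\dots,x_{n_1}$ with integer coefficients and integer constant term. For $t\ge1$, define
$$\mathcal R_t:=\bigcap_{S_1,\dots,S_t}\mathcal C\big(\mathbb R^n\setminus(S_1\cup\dots\cup S_t)\big),$$
where the intersection runs over all lists of $t$ splits, with repetitions allowed. Then $\mathcal R_1\supseteq\mathcal R_2\supseteq\dots\supseteq\mathrm{MIQ}_{n_1,n_2}$. By the S-lemma, $\mathcal R_1$ is the Shor relaxation strengthened by all linearized inequalities $\ell(\ell-1)\ge0$. Let $\tau(n_1,n_2)$ be the least $t$ for which $\mathcal R_t=\mathrm{MIQ}_{n_1,n_2}$. In this notation, (1) gives $\tau(1,n_2)=1$.

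Whereas [16] approximates splits by ellipsoids, we cover ellipsoids by splits. Let $h(n_1)$ be the least $t$ such that every open ellipsoid in $\mathbb R^{n_1}$ without integer points lies in a union of $t$ splits.

**Proposition 1** *For all $n_1$ and $n_2$, we have $\tau(n_1,n_2)\le h(n_1)$.*

*Proof* A point outside $\mathrm{MIQ}_{n_1,n_2}$ violates the linearization of some quadratic $p$ that is nonnegative on $\mathbb Z^{n_1}\times\mathbb R^{n_2}$. The Hessian of $p$ is nonnegative in every rational direction, so $p$ is convex. After adding a small multiple of $\|x\|^2$, we may take $p$ strictly convex. The projection of $\{p<0\}$ onto $\mathbb R^{n_1}$ is then empty or an open ellipsoid without integer points. Hence $p\ge0$ outside some $h(n_1)$ splits, and the point is not in $\mathcal R_{h(n_1)}$. ∎

Our main result is that both quantities have order $n_1^2$; see Corollary 1. Theorem 1 gives $h(n_1)=O(n_1^2)$, and Theorem 2 constructs an example showing $\tau(n_1,n_2)=\Omega(n_1^2)$. For the latter, an ellipsoid that is hard to cover is not enough, because its inequality might be a sum of easier ones. The example is built to exclude every such decomposition.

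Several lines of earlier work are relevant. The hollows theorem has been extended to more general constraints by Joyce and Yang [9] and by Kojima, Kim and Arima [11], still under non-intersection hypotheses. Burer and Letchford [4] introduced $\mathrm{MIQ}_{n_1,n_2}$ and showed that single splits describe $\mathrm{MIQ}_{2,0}$ but not $\mathrm{MIQ}_{6,0}$; see also [3] and Erdahl's study [7] of quadratics nonnegative on $\mathbb Z^n$. We know of no earlier lower bound on $\tau$ that grows with $n_1$.

For mixed-integer linear sets, deleting $t$ splits at once gives the $t$-branch split cuts of Li and Richard [12]. Dash, Dobbs, Günlük, Nowicki and Świrszcz [6] related these cuts to coverings of lattice-free convex sets by splits. They proved that the number of splits needed is bounded in each dimension but grows at least exponentially with the dimension. Theirs is the closest result to ours, and Theorem 1 shows that ellipsoids behave very differently. Our covering argument is also akin to that of Hunkenschröder, Reuland and Schymura [8], who bound the coordinates of Voronoi vectors by $n^2$ in a suitable basis. Ranges of that size would lead to $O(n^3)$ splits. To reach the right order we use the theory of stable lattices [15].

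Section 4 considers the other natural extension of (1), in which all variables are nonnegative. There the splits in $x_1$ remain disjoint, yet exponentially many must be deleted together. We also describe the hull $\mathrm{MIQ}^+_{1,1}$, which was left open in [4] and is not settled in [16].

## 2 Exact Representations with Quadratically Many Splits

For a lattice $L$, let $L^*$ be its dual and $\mu(L)$ its covering radius, both taken within $\operatorname{span}L$. A lattice is *stable* if its determinant is $1$ and every nonzero sublattice has determinant at least $1$. We use the following known facts.

**Lemma 1 (cf. [10, 15])**

(a) *Every lattice $L$ has a chain $\{0\}=L_0\subset\dots\subset L_r=L$ with $L_i=L\cap\operatorname{span}L_i$ and the following property. Let $V_i$ be the orthogonal complement of $\operatorname{span}L_{i-1}$ in $\operatorname{span}L_i$, and let $M_i$ be the orthogonal projection of $L_i$ onto $V_i$. Then there are $0<\alpha_1<\dots<\alpha_r$ such that each $M_i/\alpha_i$ is stable.*

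(b) *The dual of a stable lattice is stable.*

(c) *There is an absolute constant $\kappa\ge1$ such that $\mu(L)\le\kappa\sqrt d$ for every stable lattice of rank $d$.*

Parts (a) and (b) are the basic properties of the canonical filtration [15, Section 2]. Regev and Stephens-Davidowitz [15, Section 6] derive (c) from Bourgain's slicing conjecture, which was proved by Klartag and Lehec [10].

We also need a small set of short generators. Its construction adapts the linearity test of Blum, Luby and Rubinfeld [2].

**Lemma 2** *There is an absolute constant $C_0$ such that every stable lattice $L$ of rank $d$ is generated by at most $C_0d$ vectors of length at most $3\kappa\sqrt d$.*

*Proof* Identify $\operatorname{span}L$ with $\mathbb R^d$. Let $\rho:\mathbb R^d\to L$ be a measurable nearest-point map with $\rho(x+v)=\rho(x)+v$ for $v\in L$. The vector
$$\xi:=\rho(x+y)-\rho(x)-\rho(y)\in L$$
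depends only on $x$ and $y$ modulo $L$, and $\|\xi\|\le3\mu(L)$. Choose $x,y$ independently and uniformly modulo $L$. We claim that
$$\Pr(\xi\notin L')\ge1/6\quad\text{for every proper sublattice $L'$ of finite index.}\tag{2}$$

Suppose (2) fails. We may sample $x,y$ from the torus $T:=\mathbb R^d/L'$, on which $f:=\rho\bmod L'$ is uniformly distributed over $L/L'$. Fix $x\in T$, and let $y,y'$ be independent and uniform. Each of $f(x+y)+f(y')$ and $f(x+y')+f(y)$ equals $f(x+y+y')$ with probability above $5/6$. Thus two independent copies of $f(x+y)-f(y)$ agree with probability above $2/3$. Consequently, this variable takes a unique value $g(x)$ with probability above $2/3$.

Translation is continuous in $L^1(T)$, so $g$ is locally constant. Since $T$ is connected, $g\equiv g(0)=0$. For uniform $x$, however, $f(x+y)$ and $f(y)$ are independent and agree with probability at most $1/2$. This contradiction proves (2).

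The Voronoi-relevant vectors of $L$ span $\mathbb R^d$ and have length at most $2\mu(L)$. Choose $d$ independent ones. By Hadamard's inequality they generate a sublattice of index $I\le(2\kappa\sqrt d)^d$, so $I$ has at most $2\kappa d^2$ prime divisors.

Now add $N\ge12d$ independent copies of $\xi$. Fix a prime $p$ dividing $I$. By (2), until the copies span $L/pL$, each new copy increases their rank with conditional probability at least $1/6$. By Hoeffding's inequality, they fail to span $L/pL$ with probability at most $e^{-N/72}$. If $N$ is a large enough constant multiple of $d$, then $2\kappa d^2e^{-N/72}<1$, so some outcome works for all these primes. The chosen vectors then generate a sublattice whose index divides $I$ and is coprime to $I$. That sublattice is $L$. ∎

**Theorem 1** *There is an absolute constant $C$ such that every open ellipsoid in $\mathbb R^n$ without integer points is covered by at most $Cn^2$ splits.*

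*Proof* After a linear change of variables, the ellipsoid is an open ball $\mathcal E$ with center $c$, and $\mathbb Z^n$ is a lattice $L$ disjoint from $\mathcal E$. The splits are the sets $\{k<a^Tx<k+1\}$ with $0\ne a\in L^*$ and $k\in\mathbb Z$. Take the chain of Lemma 1, put $d_i:=\dim V_i$, and write $z_i$ for the $V_i$-component of a vector $z$.

We first choose the splits. Since $L_i$ is a direct summand of $L$, every vector of $M_i^*$ is the $V_i$-component of a vector in
$$N_i:=\{a\in L^*:a\perp L_{i-1}\}.$$
Apply Lemma 2 to the stable lattice $\alpha_iM_i^*$, and lift the resulting nonzero generators of $M_i^*$ to $N_i$. For $j=i+1,\dots,r$ in turn, subtract a vector of $N_j$ from each lift $a$ to obtain $\|a_j\|\le\mu(M_j^*)\le\kappa\sqrt{d_j}/\alpha_j$. Each subtraction leaves the earlier components unchanged. We obtain a set $A_i\subseteq N_i$ of at most $C_0d_i$ vectors whose $V_i$-components generate $M_i^*$, with
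$$\sum_{j\ge i}\alpha_j^2\|a_j\|^2\le9\kappa^2n\qquad(a\in A_i).\tag{3}$$
For each $a\in\bigcup_iA_i$, select all splits $\{k<a^Tx<k+1\}$ that meet $\{x:|a^T(x-c)|\le3\kappa^2n\}$. This selects at most $C_0n(6\kappa^2n+2)$ splits.

Suppose $x\in\mathcal E$ avoids all of them, and put $z:=x-c$. We show by downward induction on $i$ that $x\in L+\operatorname{span}L_i$. This is trivial for $i=r$, and for $i=0$ it contradicts $\mathcal E\cap L=\emptyset$.

Assume the assertion for some $i\ge1$, and let $m\ge i$. The affine space $x+\operatorname{span}L_m$ meets $L$ in a translate of $L_m$. It therefore contains a point of $L$ whose squared distance from $c$ is at most $\sum_{j>m}\|z_j\|^2+\mu(L_m)^2$. This point lies outside $\mathcal E$, while $x$ lies inside. Hence
$$\sum_{j\le m}\|z_j\|^2\le\mu(L_m)^2\le\sum_{j\le m}\mu(M_j)^2\le\kappa^2\sum_{j\le m}\alpha_j^2d_j\qquad(m\ge i),\tag{4}$$
where the middle inequality follows by rounding successively in $V_m,\dots,V_1$.

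The weights $w_j:=\max(\alpha_i,\alpha_j)^{-2}$ are nonincreasing and are constant for $j\le i$. Set $w_{r+1}:=0$, multiply (4) by $w_m-w_{m+1}$, and sum over $m\ge i$. This gives
$$\sum_{j\ge i}\frac{\|z_j\|^2}{\alpha_j^2}\le\sum_jw_j\|z_j\|^2\le\kappa^2\sum_jw_j\alpha_j^2d_j\le\kappa^2n.$$
By (3) and the Cauchy–Schwarz inequality, $|a^Tz|\le3\kappa^2n$ for every $a\in A_i$. As $x$ avoids the selected splits, $a^Tx\in\mathbb Z$.

Write $x=v+x'$ with $v\in L$ and $x'\in\operatorname{span}L_i$. Then $a_i^Tx'_i=a^Tx'\in\mathbb Z$ for all $a\in A_i$. These $a_i$ generate $M_i^*$, so $x_i'\in M_i$. Therefore $x\in L+\operatorname{span}L_{i-1}$, which completes the induction. ∎

## 3 A Matching Example

The proof of Theorem 1 proceeds through as many as $n$ scales and spends $O(n)$ splits per dimension at each. We now construct an inequality that has $\Omega(n)$ scales and needs $\Omega(n)$ new splits at each. The first lemma turns exactness of $\mathcal R_t$ into a covering statement.

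**Lemma 3** *Suppose $\mathcal R_t=\mathrm{MIQ}_{n_1,n_2}$. Then every quadratic $q$ that is nonnegative on $\mathbb Z^{n_1}\times\mathbb R^{n_2}$ is a finite sum of quadratics $p$ such that $p$ is nonnegative on this set and every compact subset of $\{p<0\}$ is covered by $t$ splits.*

*Proof* Let $\mathcal P$ be the closure of the set of quadratics that are nonnegative outside some $t$ splits. Each $p\in\mathcal P$ has both properties, since all quadratics close enough to $p$ are negative on a given compact subset of $\{p<0\}$.

A quadratic is determined by its values on $\{0,1,2\}^n$, and for $p\in\mathcal P$ these values are nonnegative. The members of $\mathcal P$ whose values sum to $1$ thus form a compact set in a hyperplane missing the origin. Hence the cone $\mathcal K$ of finite sums of members of $\mathcal P$ is closed.

If $q\notin\mathcal K$, some linear functional is nonnegative on $\mathcal K$ and negative at $q$. Since $1\in\mathcal K$, we may add a small multiple of evaluation at $0$ and rescale so that the functional maps $1$ to $1$. It then evaluates linearizations at some point $(x,X)$. This point lies in $\mathcal R_t$ but violates the linearization of $q$, a contradiction. ∎

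The next lemma supplies the scales and ensures that no decomposition can remove them. Write $\psi(r):=r(r-1)$.

**Lemma 4** *Let $J\ge2$ and $N:=4J+8$, and define*
$$f(s):=\sum_{j=1}^JJ^{-j}\psi(s_j)+\sum_{j=1}^{J-1}J^{-j}\psi(s_j+s_{j+1}).$$
*There exist $u^0\in\mathbb Z^N$ and a strictly convex quadratic $P(u,s)$, nonnegative on $\mathbb Z^N\times\mathbb Z^J$, such that:*

(a) *$P(u^0,\cdot)=f$;*

(b) *if a quadratic $p$ vanishes at all integer zeros of $P$, then $p(u^0,\cdot)$ is a real multiple of $f$.*

*Proof* Take a graph on $N$ vertices consisting of two disjoint cycles of length $2J+4$, numbered $c=0,1$. Let $U\subseteq\{0,1\}^N$ be the set of incidence vectors of its edges. Label the edges of each cycle alternately positive and negative. For a function $g$ on $U$, let $[g]_c$ be its signed sum around cycle $c$. The linear dependencies in $U$ are spanned by these two signed sums, both of which have coefficient sum zero. Thus $g$ is the restriction of an affine function if and only if $[g]_0=[g]_1=0$.

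We choose functions $k_j:U\to\mathbb Z$ for $j\le J$ and $\epsilon_j:U\to\{0,1\}$ for $j<J$. With $k'_j:=k_j+k_{j+1}+\epsilon_j$, we require
$$\big([k_j]_c,\ [k'_j]_c,\ [k_{j+1}]_c\big)=(1,-1,J)\qquad\text{for }1\le j<J,\ j\equiv c\pmod2,\tag{5}$$
and that all other $[k_j]_c$ and $[k_j']_c$ be zero.

To achieve this, give $k_j$ its prescribed sum on one fixed positive edge of each cycle and the value zero elsewhere. The required value of $[\epsilon_j]_c$ is then an integer in $[-(J+2),0]$. It is obtained by setting $\epsilon_j=1$ on the appropriate number of negative edges. Let $u^0$ be another positive edge, so that all $k_j$ and $\epsilon_j$ vanish at $u^0$.

For $\omega\in\mathbb R^J$, $\gamma\in\mathbb R^{J-1}$ and $u\in U$, put
$$F_{\omega,\gamma}(u,s):=\sum_{j=1}^J\omega_j\psi\big(s_j-k_j(u)\big)+\sum_{j=1}^{J-1}\gamma_j\psi\big(s_j+s_{j+1}-k'_j(u)\big).$$
The coefficient of the monomial $s_j$ is the restriction of an affine function of $u$ if and only if
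$$\omega_j[k_j]_c+\gamma_{j-1}[k'_{j-1}]_c+\gamma_j[k'_j]_c=0\qquad(c=0,1),$$
where terms with indices out of range are omitted. By (5), these conditions hold for all $j$ exactly when
$$\omega_j=\gamma_j=J\omega_{j+1}\qquad(1\le j<J).\tag{6}$$

To construct $P$, take $\omega_j=\gamma_j=J^{-j}$. The part of $F_{\omega,\gamma}$ of degree two in $s$ is positive definite and independent of $u$. By (6), the coefficients of the part of degree one extend affinely in $u$. The remaining term extends to a quadratic in $u$, because the monomial $u_iu_{i'}$ is the indicator of the edge $ii'$ on $U$. Hence $F_{\omega,\gamma}$ extends to a quadratic $F$ on $\mathbb R^N\times\mathbb R^J$.

For large $K$, the quadratic
$$G(u):=K\sum_i\psi(u_i)+\Big(\sum_iu_i-2\Big)^2+\sum_{i<i',\ ii'\text{ not an edge}}u_iu_{i'}$$
is strictly convex, vanishes on $U$, and is positive on $\mathbb Z^N\setminus U$. On the latter set it is therefore bounded below by a positive multiple of $1+\|u\|^2$. Since $\min_sF(u,s)$ is a quadratic in $u$, the function $P:=K'G+F$ is strictly convex and positive on $(\mathbb Z^N\setminus U)\times\mathbb R^J$ for large $K'$. It is nonnegative on $U\times\mathbb Z^J$ because $\psi\ge0$ on $\mathbb Z$, and it satisfies (a).

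To prove (b), let $Z_u$ consist of the points $s=k(u)+r$ with $r\in\{0,1\}^J$ and
$$r_j+r_{j+1}\le1\ \text{ if }\epsilon_j(u)=0,\qquad r_j+r_{j+1}\ge1\ \text{ if }\epsilon_j(u)=1.$$
Every $F_{\omega,\gamma}(u,\cdot)$ vanishes on $Z_u$. In particular $P(u,\cdot)$ does, and hence so does $p(u,\cdot)$.

The set $Z_u$ affinely spans $\mathbb R^J$. Indeed, after $r_j$ is replaced by $1-r_j$ for even $j$, each condition compares two consecutive coordinates. Some total order of the indices is consistent with all these comparisons. The indicator vectors of its $J+1$ upper segments are feasible and affinely independent.

Now $Z_{u^0}$ contains $0$, $e_i$, $e_j$ and $e_i+e_j$ whenever $|i-j|\ge2$, so $p$ has no such term $s_is_j$. Its part of degree two in $s$ therefore equals that of $F_{\omega,\gamma}$ for some real $\omega,\gamma$. For each $u\in U$, the difference $p(u,\cdot)-F_{\omega,\gamma}(u,\cdot)$ is affine and vanishes on $Z_u$, so it is zero. The coefficient of $s_j$ in $p$ is affine in $u$, which forces (6). Thus $p(u^0,\cdot)$ is a multiple of $f$. ∎

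The cost of one scale will come from a bound of Linial and Radhakrishnan [13] on hyperplane covers of the cube. We include a proof of the version that we need.

**Lemma 5** *Let $\Delta$ be a nonempty finite set. Suppose $\Delta^m$ is covered by the zero sets of $r$ real functions of the form $g_1(v_1)+\dots+g_m(v_m)$, each with at least $d\ge1$ nonconstant terms. Then $r\ge d/2+1$.*

*Proof* We may assume the cover is minimal. Then one of the functions, $g$, has a zero $v^*$ at which none of the others vanishes. In each of $d$ coordinates on which $g$ depends, choose a second element of $\Delta$ that changes $g$. This gives a cube through $v^*$, which we identify with $\{\pm1\}^d$. All $r$ functions are affine on it, and $g=a_0+\sum_{i=1}^da_iy_i$ with $a_1,\dots,a_d\ne0$.

On this cube, the product of the other functions is a nonzero multilinear polynomial $\sum_Sb_Sy^S$ of some degree $k\le r-1$, and its product with $g$ is zero. Suppose $k<d/2$. For $|S|=k$, put $c_S:=b_S/\prod_{i\in S}a_i$. The coefficients of degree $k+1$ in the zero product give $\sum_{S\subset T}c_S=0$ whenever $|T|=k+1$. Expanding squares shows that
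$$\sum_{|T|=k+1}\Big(\sum_{S\subset T}c_S\Big)^2=\sum_{|R|=k-1}\Big(\sum_{S\supset R}c_S\Big)^2+(d-2k)\sum_Sc_S^2.$$
Hence every $c_S$ is zero, contrary to the definition of $k$. ∎

**Theorem 2** *If $J\ge2$ is an integer and $n_1\ge61J+8$, then $\tau(n_1,n_2)>J^2/7$ for every $n_2\ge0$.*

*Proof* Suppose that $\mathcal R_t=\mathrm{MIQ}_{n_1,n_2}$ for some $1\le t\le J^2/7$.

*The lattice.* Let
$$H:=\Big\{\lambda\in\mathbb R^8:\sum_i\lambda_i=1\Big\},\qquad\Lambda:=H\cap\big(\mathbb Z^8\cup(\mathbb Z+\tfrac12)^8\big),\qquad\Delta:=\{e_1,\dots,e_8\}.$$
The set $\Lambda$ is a translate of the root lattice $E_7$ [5]. The quadratic $\|\lambda\|^2-1$ vanishes on $\Delta$ and is at least $1$ on $\Lambda\setminus\Delta$. Note that $\lambda_1$ is integral on $\Delta$ but not on $\Lambda$.

Put $m:=8J$. Choose $b_1,\dots,b_J\in\{0,1\}^m$ such that the sum modulo $2$ of any nonempty subfamily has at least $2J$ ones. Such vectors exist: by Hoeffding's inequality, a uniformly random choice fails with probability at most $2^Je^{-m/8}<1$. With $N$, $P$, $f$ and $u^0$ as in Lemma 4, define
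$$M:=\Big\{(\lambda^1,\dots,\lambda^m,u,s)\in\Lambda^m\times\mathbb Z^N\times\mathbb R^J:\ s_j-\sum_{i=1}^mb_{ji}\lambda^i_1\in\mathbb Z\ \ (j=1,\dots,J)\Big\}.$$
This is an affine lattice of rank $7m+N+J=61J+8$, and we identify it affinely with $\mathbb Z^{61J+8}$. The splits become the sets $\{0<\ell<1\}$ with $\ell$ affine, nonconstant and integral on $M$.

*The inequality.* Choose $K>|\min P|$ and set
$$q:=K\sum_{i=1}^m\big(\|\lambda^i\|^2-1\big)+P(u,s).$$
Then $q\ge0$ on $M$. Indeed, if some $\lambda^i\notin\Delta$, the first term is at least $K$. Otherwise $s$ is integral and $P(u,s)\ge0$.

Regard $q$ as independent of any remaining variables and apply Lemma 3. Then set the remaining variables to zero, which turns each split into a split or the empty set. Every summand vanishes at the zeros of $q$ in $M$, and some summand $p$ has a positive coefficient of $s_J^2$. For each $v\in\Delta^m$, Lemma 4(b) applies to $p(v,\cdot,\cdot)$. Comparing coefficients of $s_J^2$ gives a single $\theta>0$ such that
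$$p(v,u^0,s)=\theta f(s)\qquad(v\in\Delta^m,\ s\in\mathbb R^J).$$

For $1\le j\le J$, consider the box
$$B_j:=\{s:\ s_j=\tfrac12,\quad|s_i|\le t\text{ for }i\ge j+7,\quad s_i=0\text{ otherwise}\}.$$
On $B_j$, the terms of $f$ containing $s_j$ sum to at most $-J^{-j}/4$, and all other nonzero terms have index at least $j+6$. Therefore
$$f(s)\le-\tfrac14J^{-j}+\sum_{i\ge j+6}8t^2J^{-i}\le J^{-j}\big(-\tfrac14+16t^2J^{-6}\big)<0.$$
So $p<0$ on the compact set $\Delta^m\times\{u^0\}\times\bigcup_jB_j$, and some $t$ splits cover this set.

*Separating the scales.* For one of these splits $\{0<\ell<1\}$, let $a_i$ be the coefficient of $s_i$ in $\ell$. It is an integer, because adding $1$ to $s_i$ preserves $M$. Define the *depth* of the split as the largest $i$ with $a_i\ne0$, or $0$ if there is none.

Fix $j$ and $v\in\Delta^m$. A split of depth at least $j+7$ covers at most a fraction $1/(2t)$ of the relative volume of $\{(v,u^0)\}\times B_j$. Hence some split of depth at most $j+6$ meets this box. Its function $\ell$ is constant on the box, so
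$$0<\ell(v,u^0,e_j/2)=\ell(v,u^0,0)+a_j/2<1.$$
Since $(v,u^0,0)\in M$, it follows that $a_j$ is odd and
$$\ell(v,u^0,e_j/2)=\tfrac12.\tag{7}$$
Thus $\Delta^m$ is covered by the solution sets of (7), taken over the splits with $a_j$ odd and depth in $[j,j+6]$.

*Counting at one scale.* Take such a split. Since $a_j$ is odd, $\sum_ka_kb_{ki}$ is odd for at least $2J$ indices $i$. Fix one of them. Add $\tfrac12(1,1,1,1,-1,-1,-1,-1)$ to $\lambda^i$, and add $b_{ki}/2$ to each $s_k$. This translation preserves $M$, so it changes $\ell$ by an integer. The change in $s$ contributes half an odd integer. Hence $\ell$ is nonconstant as a function of $\lambda^i\in H$, and therefore also as a function of $\lambda^i\in\Delta$.

Lemma 5, with $d=2J$, now shows that at least $J+1$ of our splits have depth in $[j,j+6]$. Summing over $j=1,8,15,\dots$ with $j\le J$ gives $t\ge(J+1)J/7$, a contradiction. ∎

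Proposition 1 and Theorems 1 and 2, together with $\tau\ge1$ for small $n_1$, give our main result.

**Corollary 1** *There are absolute constants $c,C>0$ such that, for all $n_1\ge1$ and $n_2\ge0$,*
$$c\,n_1^2\le\tau(n_1,n_2)\le h(n_1)\le C\,n_1^2.$$

## 4 One Integer Variable with Sign Constraints

We return to $n_1=1$ and consider $\mathrm{MIQ}^+_{1,n_2}:=\mathcal C(\mathbb Z_+\times\mathbb R_+^{n_2})$. Define $\mathcal R_t^+$ in the same way as $\mathcal R_t$, with $\mathbb R^n_+$ in place of $\mathbb R^n$. In particular, $\mathcal R_t^+$ already enforces complete positivity of $Y(x,X)$. Let $\tau^+(n_2)$ be the least $t$ for which $\mathcal R_t^+=\mathrm{MIQ}^+_{1,n_2}$.

Every split now lies in one of the strips $j-1<x_1<j$. These strips are pairwise disjoint, but they cross the boundary of the orthant.

**Theorem 3** *For every $n_2\ge0$, we have $\tau^+(n_2)\le\binom{n_2}{\lfloor n_2/2\rfloor}$. If $k:=\lfloor n_2/3\rfloor\ge1$, then $\tau^+(n_2)\ge3^k/(6k)$.*

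*Proof* A point outside $\mathrm{MIQ}^+_{1,n_2}$ violates the linearization of a quadratic $p$ that is nonnegative on $\mathbb Z_+\times\mathbb R_+^{n_2}$. The Hessian of $p$ is copositive. After adding a small multiple of $\|x\|^2$, we may therefore assume that $\Omega:=\{x\ge0:p(x)<0\}$ is bounded. Each connected component of $\Omega$ lies in one strip and contains a local minimizer of $p$ over the orthant. Choose one such minimizer in each component. All of them have $x_1>0$.

Suppose the support of one chosen minimizer $z'$ is contained in that of another, $z$. By second-order optimality at $z$, the function $p$ is convex on the smallest face of the orthant containing $z$. Then $[z,z']\subseteq\Omega$, which is impossible. The supports in the continuous coordinates are thus distinct and form an antichain. By Sperner's theorem, $\binom{n_2}{\lfloor n_2/2\rfloor}$ strips cover $\Omega$, which proves the upper bound.

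For the lower bound we use the product of triples familiar from the Moon–Moser graphs [14]. Name $3k$ of the continuous variables $y_{ic}$, with $1\le i\le k$ and $c\in\{0,1,2\}$, and collect the rest in a vector $w$. Put
$$q:=\sum_{i=1}^k\Big[\Big(\sum_cy_{ic}-1\Big)^2+\sum_{c<c'}y_{ic}y_{ic'}\Big]+\Big(x_1-\tfrac12-\sum_{i,c}c\,3^{i-1}y_{ic}\Big)^2+\|w\|^2.$$
On the orthant, $q$ is nonnegative and coercive. It has exactly one zero $z(\sigma)$ for each $\sigma\in\mathbb F_3^k$, given by setting $y_{ic}=1$ if $c=\sigma_i$ and $y_{ic}=0$ otherwise. The $x_1$-coordinates of these zeros are the distinct numbers $\tfrac12,\tfrac32,\dots,3^k-\tfrac12$. Thus $q$ has a positive minimum on $\mathbb Z_+\times\mathbb R_+^{n_2}$. The linearization of $q$ vanishes at the average $(\bar x,\bar X)$ of the points $(z(\sigma),z(\sigma)z(\sigma)^T)$, so this average is not in $\mathrm{MIQ}^+_{1,n_2}$.

Let $r$ be the least integer with $(3^r-1)/2\ge k$, so that $3^r\le6k$. Choose nonzero, pairwise nonproportional vectors $g_1,\dots,g_k\in\mathbb F_3^r$, and set
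$$D:=\{(g_1^Tv,\dots,g_k^Tv):v\in\mathbb F_3^r\}.$$
On every coset of $D$, the coordinates of $\sigma$ are uniform and pairwise independent. Since $z(\sigma)$ is affine in the indicators $y_{ic}$, the average over each coset is again $(\bar x,\bar X)$.

There are at least $3^k/(6k)$ cosets, and each split contains at most one zero. If $t<3^k/(6k)$, any $t$ splits therefore leave the zeros of some coset untouched. Hence $(\bar x,\bar X)\in\mathcal R_t^+$. ∎

For $n_2=1$ the upper bound equals one, and we obtain a counterpart of (1). For $j\ge1$, let
$$A_j:=\begin{pmatrix}1&1&0\\0&j-1&0\\0&0&1\end{pmatrix},\qquad B_j:=\begin{pmatrix}1&0&0\\j&1&0\\0&0&1\end{pmatrix}.$$

**Corollary 2** *A point $(x,X)$ lies in $\mathrm{MIQ}^+_{1,1}$ if and only if, for every integer $j\ge1$, there are positive semidefinite, entrywise nonnegative $3\times3$ matrices $U_j$ and $V_j$ such that*
$$Y(x,X)=A_jU_jA_j^T+B_jV_jB_j^T.$$

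*Proof* By Theorem 3, $\mathrm{MIQ}^+_{1,1}=\bigcap_{j\ge1}\mathcal C(\mathcal F_j)$, where $\mathcal F_j:=\mathbb R_+^2\setminus\{j-1<x_1<j\}$. The closure of $\{\alpha(1,x):\alpha>0,\ x\in\mathcal F_j\}$ is $A_j\mathbb R_+^3\cup B_j\mathbb R^3_+$. By Carathéodory's theorem and normalization of the trace, the finite sums of matrices $\xi\xi^T$ with $\xi$ in this union form a closed cone. Consequently, $(x,X)\in\mathcal C(\mathcal F_j)$ exactly when $Y(x,X)$ is such a sum. This is the stated representation with $U_j$ and $V_j$ completely positive. In order three, a matrix is completely positive if and only if it is positive semidefinite and entrywise nonnegative [1]. ∎
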